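# Sparse and Local Algorithms Beyond M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local algorithms for ℓ₁-regularized PageRank find a sparse minimizer at a cost governed by its support $\mathcal S^*$ and not by the dimension. Their analyses need the Hessian to be an M-matrix. We show that it suffices for the Hessian to be within a spectral factor $\gamma$ of a *given* symmetric diagonally dominant matrix (with positive definite comparison matrix). The objective can be non-quadratic and can include any separable convex regularizer. Let $k$ bound $|\mathcal S^*|$, let $K$ bound its volume and the number of seeds, and let $\Delta$ bound the initial gap. We find an $\varepsilon$-minimizer by reading $O(\gamma kK\log(\Delta/\varepsilon))$ rows, whatever the dimension and the condition number. For every $\gamma>1$ we prove a lower bound of $\Omega(\gamma kK)$ rows, when $k\ge 2\log_2\gamma+4$ and $K\ge10k$. For nonnegativity constraints and a preconditioner that is also an M-matrix, known nearly linear solvers give running time $\widetilde O(\gamma^2kK^2)$. Finally, no bound polynomial in $K$ and the logarithm of the condition number holds if the preconditioner is withheld, or if it is an M-matrix without diagonal dominance.

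## 1. Introduction

A local clustering algorithm starts from a few seed vertices and inspects only a small part of a graph. The standard example is approximate personalized PageRank [ACL06], which Fountoulakis et al. [FRS+19] recast as an ℓ₁-regularized quadratic problem. Martínez-Rubio, Wirth, and Pokutta [MWP23] isolated the structure that makes this problem local. When a quadratic with an M-matrix Hessian is minimized over the orthant, a negative partial derivative at a suitable restricted minimizer certifies that its coordinate lies in the optimal support $\mathcal S^*$. Their algorithm CDPR uses this to solve the problem in time independent of both the dimension and the condition number.

The certificate depends on signs, and one positive entry can break it. Take $Q=\begin{pmatrix}1&2\\2&H\end{pmatrix}$ with $H$ large, and $b=(1,1)$. Both partial derivatives of $\frac12\langle x,Qx\rangle-\langle b,x\rangle$ are negative at $0$, but the minimizer over the orthant is $(1,0)$. Yet $Q$ is within a spectral factor $1+O(H^{-1/2})$ of its diagonal. Higher-order smoothing on graphs, hypergraph energies, and finite elements all produce such positive entries.

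**Sparse Algorithms and Preconditioning.** For linear systems, signs are no obstacle: a Laplacian solver handles any matrix that a Laplacian preconditions well. We ask whether the same holds for sparse, local optimization. The difficulty is that a preconditioned gradient step can be dense even when the gradient and the solution are sparse.

We show that it does hold, and we determine the cost in rows read up to a logarithmic factor. At most $|\mathcal S^*|$ rows are needed for an M-matrix. As soon as $\gamma>1$, the cost jumps to order $\gamma|\mathcal S^*|\operatorname{vol}(\mathcal S^*)$. See Table 1. To our knowledge, these are the first bounds under spectral equivalence alone that are free of both the dimension and the condition number.

**Problem Structure.** We replace the certificate by a localization property of diagonally dominant matrices, Proposition 2. For any set $F$, one diffusion from $F$ yields a set $B$ of size $O(k|F|)$. Every vector that is sparse outside $F$ can then be cut down to $B$, keeping its values on $F$ and increasing its energy by at most a constant factor. One set $B$ serves all such vectors, including the unknown direction to the minimizer.

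**Table 1.** Costs of local algorithms. Here $k\ge|\mathcal S^*|$, $K$ bounds $\operatorname{vol}(\mathcal S^*)$ and the number of seeds, and $\kappa$ is the condition number.

| Setting | Result | Rows read | Time |
|---|---|---|---|
| M-matrix quadratic, orthant | ISTA [FRS+19] | $k$ | $\widetilde O(\kappa K)$ |
| M-matrix quadratic, orthant | CDPR [MWP23] | $k$ | $O(k^3+kK)$ |
| Given SDD preconditioner | Theorem 4 | $O(\gamma kK\log\frac\Delta\varepsilon)$ | polynomially many convex programs |
| Given SDD M-matrix preconditioner, orthant | Theorem 8 | $\widetilde O(\gamma kK)$ | $\widetilde O(\gamma^2kK^2)$ |
| Same setting, any $\gamma>1$ | Theorem 9 | $\Omega(\gamma kK)$ | |
| Preconditioner withheld or not SDD, any $\gamma>1$ | Theorem 10 | $\Omega(K^D)$ for each fixed $D$ | |

### 1.1. Other Related Works

Fountoulakis and Yang [FY22] asked for an accelerated local PageRank algorithm. Classical momentum can leave the optimal support [FM26], but Zhou [Zho26] obtained local acceleration. Active-set methods achieve polylogarithmic dependence on the teleportation parameter [WY26; CWY26], and Li et al. [LXYZ26] also obtain nearly optimal dependence on the accuracy. These results concern matrices that are themselves M-matrices, where they give better bounds than ours.

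For general Hessians, greedy selection and hard thresholding keep their iterates sparse, with sparsity bounds that grow at least linearly in the restricted condition number [SSZ10; JTK14; AS22]. We borrow the accounting of [SSZ10], which charges new coordinates to the decrease of the objective. Kelner et al. [KKMR21] precondition sparse regression by a change of basis, under a treewidth assumption. Laplacian preconditioning of finite element systems, without locality, appears in [BHV08].

Our diffusion is a flow diffusion [FWY20], computed by the active-set scheme of [MWP23]. We also use the double cover of [Gre96], the submodularity of M-matrix quadratics with support penalties [Top78; AG18], and a region-growing argument in the style of [LR99].

### 1.2. Preliminaries

We write $\|x\|_P^2=\langle x,Px\rangle$. The symbols $x^+$, $x^-=(-x)^+$, $x\wedge y$, and $x\vee y$ denote coordinatewise positive part, negative part, minimum, and maximum. For a vector $\omega$, let $\omega(S)=\sum_{i\in S}\omega_i$.

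An *M-matrix* is a symmetric positive definite matrix $M$ with nonpositive off-diagonal entries. Its principal submatrices have entrywise nonnegative inverses [BP94]. Comparing terms one at a time gives
$$\|x\wedge y\|_M^2+\|x\vee y\|_M^2\le\|x\|_M^2+\|y\|_M^2.\tag{1}$$

For a symmetric $P$, the *comparison matrix* $\bar P$ has diagonal $P_{ii}$ and off-diagonal entries $-|P_{ij}|$. We call $P$ *SDD* if $\bar P\mathbb 1\ge0$ and $\bar P\succ0$. This covers strictly diagonally dominant matrices with positive diagonal, and diagonally dominant M-matrices.

When $\bar P\succ0$, the double cover
$$M=\frac12\begin{pmatrix}\bar P+P&\bar P-P\\ \bar P-P&\bar P+P\end{pmatrix}$$
is an M-matrix with $M(u,u)=(\bar Pu,\bar Pu)$, so it is SDD if $P$ is. We have $\|(p,q)\|_M^2=\frac12\|p-q\|_P^2+\frac12\|p+q\|_{\bar P}^2$ and $\|\,|v|\,\|_{\bar P}\le\|v\|_P$. Therefore
$$\|p-q\|_P^2\le2\|(p,q)\|_M^2,\qquad \|(v^+,v^-)\|_M\le\|v\|_P.\tag{2}$$

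## 2. Sparse Problems with a Preconditioner

We study
$$\min_{x\in\mathbb R^n}\Big\{g(x)\stackrel{\rm def}=f(x)+\sum_{i}\psi_i(x_i)\Big\}.\tag{3}$$
Each $\psi_i$ is closed, convex, and finite at $0$, for instance $\rho_i|x_i|$ or the indicator of $x_i\ge0$. The function $f$ is differentiable and satisfies, for all $x,y$,
$$\tfrac12\|y-x\|_P^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\gamma2\|y-x\|_P^2.\tag{4}$$
Unless stated otherwise, $P$ is SDD. For a quadratic with Hessian $Q$, condition (4) says $P\preceq Q\preceq\gamma P$. Let $x^*$ be the minimizer and $\mathcal S^*$ its support.

A graph on $[n]$, with closed neighborhoods $N(i)\ni i$, describes the dependencies. Row $i$ of $P$ is supported on $N(i)$, and $\nabla_if$ depends only on the coordinates in $N(i)$. Put $d_i=|N(i)|$ and $\operatorname{vol}(S)=d(S)$. The *seeds* are the coordinates at which $0$ fails the optimality condition:
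$$I=\{i:-\nabla_if(0)\notin\partial\psi_i(0)\}.$$
We assume $I\neq\emptyset$, since otherwise $x^*=0$.

A *local algorithm* is given $I$. It may *read row $i$* if $i$ is a seed or a neighbor of an index already read. Reading reveals $N(i)$, row $i$ of $P$, the functions $\nabla_if$ and $\psi_i$, and the numbers $d_j$ and $\nabla_jf(0)$ for $j\in N(i)$. The algorithm also receives $\gamma$ and numbers
$$k\ge|\mathcal S^*|,\qquad K\ge\max\{k,\operatorname{vol}(\mathcal S^*),|I|\},\qquad\Delta\ge g(0)-g(x^*),\qquad0<\varepsilon\le\Delta/2,$$
with $k$ and $K$ integers. We call $i$ *light* if $d_i\le K$. All indices of $\mathcal S^*$ are light.

Here are two examples in which the Hessian can have positive off-diagonal entries.

- Let $\mathcal L$ be the normalized Laplacian of a graph. The second-order PageRank matrix $\alpha\,\mathrm{Id}+\mathcal L+\mathcal L^2$ has $\gamma=3$ relative to $\alpha\,\mathrm{Id}+\mathcal L$, for every $\alpha>0$. The latter is SDD after the usual degree rescaling.
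- Let $f=\sum_ef_e(x_e)+\sum_if_i(x_i)$ be a sum over hyperedges or finite elements. Suppose $w_eL_e\preceq\nabla^2f_e\preceq\gamma w_eL_e$ for the Laplacian $L_e$ of the clique on $e$, with $w_e\geq0$, and $0<a_i\le f_i''\le\gamma a_i$. Then $P=\sum_ew_eL_e+\operatorname{diag}(a)$ satisfies (4).

### 2.1. Diffusion from a Set of Sources

Give index $i$ the sink capacity
$$\omega_i=\frac18\Big(\frac1k+\frac{d_i}K\Big),$$
so that $\omega(\mathcal S^*)\le1/4$. The following routine places one unit of mass on each source and enlarges the set $B$ of rows read.

---
**Algorithm 1** $\mathtt{Grow}(B,F)$

**Input:** The current set $B$ and a set $F$ of light sources.

1. Set $B\leftarrow B\cup F$. Let $c_i=1$ for $i\in F$ and $c_i=-\omega_i$ otherwise.
2. Repeat $k+1$ times:
   - Let $u_B=\bar P_{B,B}^{-1}c_B$, and $u=0$ outside $B$.
   - Add to $B$ every light $i\notin B$ with $(\bar Pu)_i<-2\omega_i$. Other light indices with $(\bar Pu)_i\le-\omega_i$ may also be added.
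3. Return $B$.
---

The freedom in step 2 will accommodate inexact linear solves.

**Lemma 1** [↓] *In any sequence of calls that starts from $B=\emptyset$ and uses nested increasing sets $F$, we always have $u\ge0$, $|B|\le9k|F|$, and $\operatorname{vol}(B)\le9K|F|$.*

### 2.2. Geometry of Sparse Vectors

The next proposition is the basis of our upper bounds.

**Proposition 2 (Localization)** *Let $M$ be an SDD M-matrix, let $F\subseteq B$, and let $v\ge0$ have support $S$. Suppose there are $u\ge0$ supported on $B$ and $\sigma\ge0$ such that*
$$\sigma(S)\le\tfrac12,\qquad (Mu)_i\ge\mathbb 1_F(i)-\sigma_i\quad\text{for all }i\in S.$$
*Then some $h$ supported on $B$ satisfies $0\le h\le v$, $h=v$ on $F$, and $\|h\|_M^2\le3\|v\|_M^2$.*

**Proof** Replace $F$ by $F\cap S$, and let $A=S\cap B$. Put $G=M_{S,S}^{-1}$. Let $G'$ be $M_{A,A}^{-1}$ padded with zeros to $S\times S$, and let $E=G-G'$.

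We first show that
$$0\le E_{ij}\le G_{ij}\le G_{ii}.\tag{5}$$
For $j\in A$, the vector $M_{S,S}G'e_j$ equals $e_j$ on $A$ and is nonpositive elsewhere. Multiplying by $G\ge0$ gives $0\le G'e_j\le Ge_j$, which proves the first two inequalities. For the third, let $T=S\setminus\{i\}$. Then
$$M_{T,T}(G_{ii}\mathbb 1-Ge_i)_T=G_{ii}(M_{S,S}\mathbb 1)_T\ge0$$
by diagonal dominance, and we multiply by $M_{T,T}^{-1}\ge0$.

Deleting the entries of $u$ outside $S$ can only increase $(Mu)_S$, so $M_{S,S}u_S\ge\mathbb 1_F-\sigma_S$. Since $u_S$ is supported on $A$, we have $EM_{S,S}u_S=u_S-u_S=0$. With (5), this gives
$$\sum_{j\in F}E_{ij}\le\sum_{j\in S}E_{ij}\sigma_j\le\tfrac12G_{ii}\qquad\text{for all }i\in S.$$
Let $\mu\ge0$ be supported on $F$. Using $2\mu_i\mu_j\le\mu_i^2+\mu_j^2$ and then $G\ge0$,
$$\langle\mu,E\mu\rangle\le\sum_{i\in F}\mu_i^2\sum_{j\in F}E_{ij}\le\tfrac12\sum_{i}\mu_i^2G_{ii}\le\tfrac12\langle\mu,G\mu\rangle .$$
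Hence $\langle\mu,G\mu\rangle\le2\langle\mu,G'\mu\rangle$.

Now let $w$ minimize $\|w\|_M$ among vectors supported on $A$ with $w\ge v$ on $F$. The optimality conditions give $w=G'\mu\ge0$ for some $\mu\ge0$ supported on $F$ with $\langle\mu,w-v\rangle=0$. Thus $\|w\|_M^2=\langle\mu,G'\mu\rangle$, and
$$\|w\|_M^2=\langle\mu,v\rangle\le\langle\mu,G\mu\rangle^{1/2}\|v\|_M\le\sqrt2\,\|w\|_M\|v\|_M.$$
Take $h=w\wedge v$. By (1), $\|h\|_M^2\le\|w\|_M^2+\|v\|_M^2\le3\|v\|_M^2$. ∎

### 2.3. Algorithmic Intuition

We keep a small working set $U$, which contains the support of the iterate $x$, and a larger explored set $B$. The first-order model of $g$ at $x$ can decrease only along seeds and indices in $N(U)$. We use these as sources.

Proposition 2 cuts the direction $x^*-x$ down to $B$ without losing any first-order decrease. So $B$ contains a step that removes an $\Omega(1/\gamma)$ fraction of the gap and adds volume at most $K$ to $U$. We find a comparable step by charging for new volume. Only $U$ generates new sources, which keeps the exploration from feeding on itself. The iterates may leave $\mathcal S^*$.

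## 3. Local Preconditioned Descent

At a point $x$ with $g(x)<\infty$, define
$$\varphi_i(s)=\nabla_if(x)s+\psi_i(x_i+s)-\psi_i(x_i),\qquad\varphi(h)=\sum_i\varphi_i(h_i).$$
With $M$ the double cover of $P$, define for $p,q\ge0$
$$\Psi(p,q)=\varphi(p)+\varphi(-q)+\tfrac\gamma2\|(p,q)\|_M^2,$$
$$\operatorname{new}(p,q)=\operatorname{vol}(\operatorname{supp}p\setminus U)+\operatorname{vol}(\operatorname{supp}q\setminus U).$$
Convexity of $\varphi$, (2), and (4) give
$$g\big(x+\tfrac12(p-q)\big)-g(x)\le\tfrac12\Psi(p,q).\tag{6}$$

---
**Algorithm 2** Local preconditioned descent (LPD)

1. Set $x\leftarrow0$, $U\leftarrow\emptyset$, $B\leftarrow\emptyset$, $\beta\leftarrow1/(12\gamma)$, and $T\leftarrow\lceil\beta^{-1}\ln(\Delta/\varepsilon)\rceil$.
2. For $t=0,\dots,T-1$, with $\Delta_t=(1-\beta)^t\Delta$:
   - (a) Let $F$ be the set of light indices in $I\cup N(U)$. Set $B\leftarrow\mathtt{Grow}(B,F)$.
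   - (b) Minimize $\Psi(p,q)+\frac{2\beta\Delta_t}{K}\operatorname{new}(p,q)$ over $p,q\ge0$ supported on $B$. Set $h=(p-q)/2$.
   - (c) Set $x\leftarrow x+h$ and $U\leftarrow U\cup\operatorname{supp}h$.
3. Return $x$.
---

**Lemma 3** [↓] *After step (a), let $v=x^*-x$. There are $p,q$ supported on $B$ with $0\le p\le v^+$, $0\le q\le v^-$, $\operatorname{new}(p,q)\le K$, and*
$$\Psi(p,q)\le-\frac{g(x)-g(x^*)}{3\gamma}.$$

**Theorem 4** [↓] *Assume (4) for a given SDD matrix $P$, and let $k,K,\Delta,\varepsilon$ be as in Section 2. Then LPD is a local algorithm with the following properties.*

1. *It returns an $\varepsilon$-minimizer of (3) after $O(\gamma\log(\Delta/\varepsilon))$ iterations.*
2. *The union of the supports of its iterates has volume $O(\gamma K\log(\Delta/\varepsilon))$.*
3. *It reads $O(\gamma kK\log(\Delta/\varepsilon))$ rows, of total volume $O(\gamma K^2\log(\Delta/\varepsilon))$.*
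4. *Step (b) reduces to $\operatorname{poly}(|B|)$ convex programs in at most $2|B|$ variables.*

If locality is not required, diagonal dominance can be dropped. Any M-matrix then serves as a preconditioner for sparse optimization.

**Corollary 5** [↓] *Assume (4) for a given symmetric $P$ with $\bar P\succ0$. Run LPD without step (a), with $B=[n]$, $K=k$, and cardinality in place of volume. It returns an $\varepsilon$-minimizer, and its iterates use $O(\gamma k\log(\Delta/\varepsilon))$ coordinates in total.*

## 4. Faster Steps by Shaving

We now return to the constraint $x\ge0$ of [MWP23]. In this section $P$ is an SDD M-matrix with known eigenvalue bounds $0<\alpha\le L$, and evaluating $\nabla_if$ costs $O(d_i)$. The notation $\widetilde O$ hides powers of $\log(\gamma KL\Delta/(\alpha\varepsilon))$. We replace step (b) by logarithmically many ℓ₁-regularized quadratic problems.

Fix $\lambda,\zeta>0$, and let $R=\lceil\log_2\operatorname{vol}(B)\rceil+1$. For a height $\ell>0$, define
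$$\Phi(h)=\langle\nabla f(x),h\rangle+\tfrac\gamma2\|h\|_P^2,\qquad\Phi_\ell(h)=\Phi(h)+\tfrac\lambda\ell\langle d,h\rangle.$$

---
**Algorithm 3** $\mathtt{Shave}(\ell)$

1. Compute a $\zeta$-minimizer $p$ of $\Phi_\ell$ over nonnegative vectors supported on $B$.
2. Let $W(s)=\operatorname{vol}\{i:p_i>s\}$. Choose $s\in\{j\ell/(2R):0\le j\le R\}$ with $W(s)\le2W(s+\ell/(2R))$.
3. Return $h=(p-s\mathbb 1)^+$.
---

The output pays for its own support. Up to a small error, it also gains as much as a sparse competitor loses when its height is halved.

**Lemma 6** [↓] *The level $s$ exists, and the output satisfies*
$$\Phi(h)+\tfrac{\lambda}{4R}\operatorname{vol}(\operatorname{supp}h)\le\zeta.\tag{7}$$
*Moreover, let $w$ be supported on $B$ with $0\le w\le\ell\mathbb 1$ and $\operatorname{vol}(\operatorname{supp}w)\le K$. Then some $w'$ with $0\le w'\le w\wedge\frac\ell2\mathbb 1$ satisfies*
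$$\Phi(h)\le\Phi(w)-\Phi(w')+\lambda K+\zeta.\tag{8}$$

*Shaved LPD* is Algorithm 2 with
$$J=\big\lceil\log_2\big(36\gamma^2\sqrt{kL/\alpha}\big)\big\rceil,\qquad\beta=\frac1{12\gamma(J+1)},$$
and with step (b) replaced by the following.

- Set $\lambda=\Delta_t/(18\gamma JK)$ and $\zeta=\Delta_t/(36\gamma(J+1))$.
- For $0\le j<J$, let $h_j=\mathtt{Shave}\big(2^{-j}\sqrt{2\Delta_t/\alpha}\big)$.
- Let $h_J$ be a $\zeta$-minimizer of $\Phi$ over vectors $h\ge-x$ supported on $U$.
- Let $h$ be the average of $h_0,\dots,h_J$.

**Fact 7 (Nearly linear solvers)** *In the numerical models of the respective papers, the following can be computed by randomized algorithms in time $m\operatorname{polylog}(m)\log(1/\eta)$, for a matrix with $m$ nonzeros.*

1. *[ST14] The solution of an SDD system, to relative error $\eta$ in the norm of the matrix.*
2. *[CPW21, Theorem 1.1] A feasible point whose value is within a factor $1+\eta$ of $\min_{y\ge0}\frac12\langle y,Ay\rangle+\langle c,y\rangle$, where $A$ is a graph Laplacian and $\langle\mathbb 1,c\rangle\ge0$.*

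**Theorem 8 (Computational complexity)** [↓] *Under the assumptions of this section, shaved LPD returns an $\varepsilon$-minimizer and reads $\widetilde O(\gamma kK)$ rows. It solves $\widetilde O(\gamma k)$ linear systems and $\widetilde O(\gamma)$ nonnegative quadratic programs. Each has an explicit SDD M-matrix with $\widetilde O(\gamma K^2)$ nonzeros and is needed to relative accuracy $1/\operatorname{poly}(\gamma,K,L/\alpha,\Delta/\varepsilon)$. With the solvers of Fact 7, the total time is $\widetilde O(\gamma^2kK^2)$ with high probability.*

## 5. Lower Bounds

Both results below concern $g(x)=\frac12\langle x,Qx\rangle-\langle b,x\rangle$ over the orthant, with a single seed. They apply to randomized local algorithms with unlimited computation that succeed with probability at least $2/3$.

**Theorem 9** [↓] *Let $\gamma>1$, and let $k\ge2\log_2\gamma+4$ and $K\ge10k$ be integers. There is a family of instances with $|\mathcal S^*|=k$, $\operatorname{vol}(\mathcal S^*)\le K$, and a given SDD M-matrix $P$ satisfying $P\preceq Q\preceq\gamma P$, on which finding an $\varepsilon$-minimizer requires reading $\Omega(\gamma kK)$ rows. The condition number and $\Delta/\varepsilon$ are polynomially bounded in $\gamma$, $K$, and $1/(\gamma-1)$.*

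Thus the row bound of Theorem 4 is optimal in this range, up to its logarithm. The next result shows that both of our requirements on $P$, that it be SDD and that it be given, are needed.

**Theorem 10** [↓] *Fix $\gamma>1$, and let $m\ge3$ and $D\ge1$ be integers. There is a family of instances with $|\mathcal S^*|=D+1$, $\operatorname{vol}(\mathcal S^*)\le(D+1)(2m+1)$, $\Delta/\varepsilon=10$, and condition number $m^{O(2^D)}$ such that:*

1. *The algorithm is given an M-matrix $P$ with $P\preceq Q\preceq\gamma P$.*
2. *There also exists an SDD M-matrix $P'$, not given, with $P'\preceq Q\preceq\gamma P'$.*
3. *Finding an $\varepsilon$-minimizer requires reading at least $m^D/3$ rows.*

Letting $m$ grow with $D$ fixed rules out every bound polynomial in $\operatorname{vol}(\mathcal S^*)$ and the logarithm of the condition number.

## 6. Conclusion

A sparse minimizer can be found locally, with a number of reads independent of the condition number, whenever a good SDD preconditioner is available. The worst-case number of rows is $\gamma|\mathcal S^*|\operatorname{vol}(\mathcal S^*)$ up to a logarithm, provided there are at most $\operatorname{vol}(\mathcal S^*)$ seeds and the parameters lie in the range of Theorem 9.

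Two questions remain open. We have not shown that our running time is optimal; its factor $k$ comes only from the rounds of Algorithm 1. Also, the instances of Theorem 9 use rows with about $K$ entries, so we do not settle the bounded-degree case.

## Appendix A. Proofs of the Upper Bounds

**Proof of Lemma 1** To every state $(B,c)$ associate $u_B=\bar P_{B,B}^{-1}c_B$, extended by zero. Consider a change to $(B',c')$. We claim $c'_i\ge(\bar Pu)_i$ for all $i\in B'$.

- If $i\in B$, then $c_i'\ge c_i=(\bar Pu)_i$.
- If $i\notin B$ is a new source, then $c_i'=1$ and $(\bar Pu)_i\le0$.
- If $i$ is added in step 2, the claim is the admission test.

Hence $(u'-u)_{B'}=\bar P_{B',B'}^{-1}(c'-\bar Pu)_{B'}\ge0$, and $u\ge0$ by induction. Diagonal dominance now gives
$$|F|-\omega(B\setminus F)=\langle\bar P_{B,B}\mathbb 1,u_B\rangle\ge0.$$
So $|B\setminus F|\le8k|F|$ and $\operatorname{vol}(B\setminus F)\le8K|F|$. Finally, $\operatorname{vol}(F)\le K|F|$ because sources are light. ∎

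**Proof of Lemma 3** In at least one of the $k+1$ rounds of $\mathtt{Grow}$, no index of $\mathcal S^*$ is added. The vector $u$ of that round is supported on $B$ and satisfies
$$\bar Pu\ge\mathbb 1_F-\sigma\quad\text{on }F\cup\mathcal S^*,$$
where $\sigma_i=0$ on $F$ and $\sigma_i=2\omega_i$ elsewhere.

The vector $v$ is supported on $U\cup\mathcal S^*\subseteq F\cup\mathcal S^*$, and $v^+,v^-$ have disjoint supports. So the support of $(v^+,v^-)$ has $(\sigma,\sigma)$-weight at most $2\omega(\mathcal S^*)\le1/2$. Apply Proposition 2 to the double cover, with $(u,u)$ and both copies of $F$ and $B$. We obtain $0\le(\hat p,\hat q)\le(v^+,v^-)$, supported on the copies of $B$ and equal to $(v^+,v^-)$ on the copies of $F$. By (2), $\|(\hat p,\hat q)\|_M^2\le3\|v\|_P^2$.

Put $\tau=1/(3\gamma)$ and $(p,q)=\tau(\hat p,\hat q)$. Then $\operatorname{new}(p,q)\le\operatorname{vol}(\mathcal S^*)\le K$. For each $i$ with $v_i\ne0$, there is $\theta_i\in[0,\tau]$ such that
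$$\varphi_i(p_i)+\varphi_i(-q_i)=\varphi_i(\theta_iv_i)\le\theta_i\varphi_i(v_i).$$
If $i\in F$, then $\theta_i=\tau$. If $i\notin F$, then $i$ is light and so lies outside $I\cup N(U)$. In that case $x_i=0$ and $\nabla_if(x)=\nabla_if(0)$, and $\varphi_i\ge0$ because $i$ is not a seed. In both cases the right side is at most $\tau\varphi_i(v_i)$. Therefore
$$\Psi(p,q)\le\tau\varphi(v)+\tfrac{3\gamma\tau^2}2\|v\|_P^2=\tau\big(\varphi(v)+\tfrac12\|v\|_P^2\big)\le\tau\big(g(x^*)-g(x)\big),$$
where the last step is the lower bound in (4). ∎

**Proof of Theorem 4** Let $\Gamma_t$ be the gap at the start of iteration $t$, and let $V_t$ be the volume added to $U$ in it. Compare the minimizer in step (b) with the pair from Lemma 3 and apply (6). This gives
$$\Gamma_{t+1}+\beta\Delta_t\frac{V_t}{K}\le(1-2\beta)\Gamma_t+\beta\Delta_t.\tag{9}$$
By induction $\Gamma_t\le\Delta_t$, which proves statement 1.

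Put $e_t=\Gamma_t/\Delta_t\in[0,1]$. Dividing (9) by $\Delta_t$ gives $\beta V_t/K\le(1-\beta)(e_t-e_{t+1})+\beta$. Summing over $t$,
$$\operatorname{vol}(U)\le K(T+1/\beta),\tag{10}$$
which is statement 2. The rows read are those of $B$, and each is a seed or a neighbor of an earlier one. Since $|F|\le K+\operatorname{vol}(U)$, Lemma 1 gives statement 3.

For a subset $X$ of the two copies of $B$, let $H(X)=\min\{\Psi(z):z\ge0,\ \operatorname{supp}z\subseteq X\}$. Separability and (1) give $\Psi(z\wedge z')+\Psi(z\vee z')\le\Psi(z)+\Psi(z')$. Applied to minimizers for two sets, this shows that $H$ is submodular. Step (b) minimizes $H$ plus a modular function, which takes polynomially many evaluations of $H$ [Sch00]. ∎

**Proof of Corollary 5** With $B=[n]$, Lemma 3 holds with $(\hat p,\hat q)=(v^+,v^-)$, by (2) alone. The derivation of (9) and (10) is unchanged. ∎

**Proof of Lemma 6** If the first $R$ levels fail the test, then $W(\ell/2)<2^{-R}\operatorname{vol}(B)<1$. So $W(\ell/2)=0$, and $s=\ell/2$ passes.

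Let $y=p\wedge s\mathbb 1$, so that $p=y+h$. Both $y$ and $h$ are nonnegative, and both arise by applying a nondecreasing function to the entries of $p$. Since $P$ is a graph Laplacian plus a nonnegative diagonal matrix, $\langle y,Ph\rangle\ge0$. Hence
$$\Phi_\ell(h)\le\Phi_\ell(p)-\Phi_\ell(y)\le\zeta.\tag{11}$$
The choice of $s$ gives $\langle d,h\rangle\ge\frac\ell{2R}W(s+\frac\ell{2R})\ge\frac\ell{4R}\operatorname{vol}(\operatorname{supp}h)$, and (7) follows.

For (8), take $w'=w\wedge y$. Using (1), then the near-optimality of $p$, and then (11),
$$\begin{aligned}\Phi(w')\le\Phi_\ell(w\wedge y)&\le\Phi_\ell(w)+\Phi_\ell(y)-\Phi_\ell(w\vee y)\\&\le\Phi_\ell(w)+\Phi_\ell(y)-\Phi_\ell(p)+\zeta\\&\le\Phi(w)+\lambda K-\Phi(h)+\zeta.\qquad∎\end{aligned}$$

**Proof of Theorem 8** *Progress.* Assume $\Gamma_t\le\Delta_t$, so that $v=x^*-x$ has $\|v\|_P^2\le2\Delta_t$. Take $(p,q)$ from Lemma 3. Here $p\le v^+$ is supported on $\mathcal S^*$, and $q\le v^-\le x$. The double cover is block diagonal, so
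$$\Phi(p)+\Phi(-q)\le-\Gamma_t/(3\gamma).$$

We have $\|p\|_\infty\le\sqrt{2\Delta_t/\alpha}$. Starting from $w_0=p$, Lemma 6 gives successive competitors $w_1,\dots,w_J$. The last has at most $k$ nonzero entries, each at most $2^{-J}\sqrt{2\Delta_t/\alpha}$.

Optimality gives $\nabla f(x^*)\ge0$, and by (4) the gradient is $\gamma$-Lipschitz from $\|\cdot\|_P$ to its dual norm. So for every $w\ge0$,
$$-\langle\nabla f(x),w\rangle\le\gamma\|v\|_P\|w\|_P.\tag{12}$$
In particular, $-\Phi(w_J)\le2\gamma\Delta_t2^{-J}\sqrt{kL/\alpha}\le\Delta_t/(18\gamma)$.

Average (7) and (8), sum over $j<J$, and add the inequality $\Phi(h_J)\le\Phi(-q/2)+\zeta\le\frac12\Phi(-q)+\zeta$. This yields
$$\sum_{j=0}^J\Phi(h_j)+\frac{\lambda V_t}{8R}\le-\frac{\Gamma_t}{6\gamma}-\frac{\Phi(w_J)}2+\frac{J\lambda K}2+(J+1)\zeta\le-\frac{\Gamma_t}{6\gamma}+\frac{\Delta_t}{12\gamma}.$$
The point $x+h$ is feasible, and $g(x+h)-g(x)\le\Phi(h)\le\frac1{J+1}\sum_j\Phi(h_j)$. Thus (9) and (10) hold with $K$ replaced by $12JR^*K$, where $R^*$ is the largest value of $R$ in the run.

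By Lemma 1, $2^{R^*}\le36K(K+\operatorname{vol}(U))$. Together with (10), this bounds $2^{R^*}/R^*$ by a polynomial in $J,K,T$, so $R^*$ is logarithmic. Therefore $\operatorname{vol}(U)=\widetilde O(\gamma K)$, $|B|=\widetilde O(\gamma kK)$, and $\operatorname{vol}(B)=\widetilde O(\gamma K^2)$. There are $T=\widetilde O(\gamma)$ iterations, each with $k+1$ linear systems and $J+1$ quadratic programs. The remaining work is $\widetilde O(\operatorname{vol}(B))$ per subproblem.

*Accuracy of the linear systems.* Relative error $\eta$ changes each $(Pu)_i$ by at most $\eta\sqrt{L|B|/\alpha}$. Choose $\eta$ so that this is at most $1/(16k)\le\omega_i/2$. Admitting the light indices whose computed value is at most $-\frac32\omega_i$ is then a valid execution of Algorithm 1.

*Accuracy of the quadratic programs.* By (12), the programs in $\mathtt{Shave}$ have optimal value in $[-\gamma\Delta,0]$. The exact minimizer $h^\circ$ of the program for $h_J$ satisfies $\frac\gamma2\|h^\circ\|_P^2\le-\Phi(h^\circ)\le\Delta$, and $\|x\|_P\le2\sqrt{2\Delta}$. In the variable $y=x+h\ge0$, with the constant term dropped, its optimal value is $-\frac\gamma2\|x+h^\circ\|_P^2\ge-9\gamma\Delta$. So relative accuracy $\zeta/(9\gamma\Delta)$ suffices throughout.

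To apply Fact 7 to an SDD M-matrix with linear term $c$, complete the matrix to a Laplacian with one extra vertex $0$, and give that vertex the linear coefficient $\|c\|_1$. Replacing a feasible $y$ by $(y-y_0\mathbb 1)^+$ does not increase the objective and makes $y_0=0$. The two problems are therefore equivalent. ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Theorem 9** *Construction.* Take a complete binary tree of height $D\geq0$ with $\nu=2^D$ leaves, and a parameter $s>0$. An internal node $u$ of height $j$ has children $u0,u1$ and weight $w_u=(2/3)^j$. Leaves have weight $w_u=1+s$.

Attach $m$ *ports* to each leaf, and attach to each port a path of $\ell$ further vertices, its *tail*. Choose a secret port $a^*$, and let $u^*$ be its leaf. The other ports are *decoys*. Define
$$\mathcal T(x)=\sum_{\text{tail edges }ij}(x_i-x_j)^2+\sum_{a\ne a^*}x_{\operatorname{end}(a)}^2,$$
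where the tail edges include the edge at each port and $\operatorname{end}(a)$ is the last vertex of the tail of $a$. Let $b=s\,e_{\rm root}$ and
$$\begin{aligned}\langle x,Qx\rangle={}&\sum_{u\text{ internal}}\Big[w_u(x_u-x_{u0}-x_{u1})^2+4s\,x_{u0}x_{u1}\Big]\\&+\sum_{u\text{ leaf}}\Big[w_ux_u^2+\sum_a(x_a^2-2x_ux_a)+4\sum_{a<a'}x_ax_{a'}\Big]+\Lambda\mathcal T(x),\end{aligned}$$
where the inner sums run over the ports of $u$. Put $\eta=\min\{\gamma-1,1\}/10$.

*The preconditioner.* Write $\langle x,Qx\rangle=Z+Y+\Lambda\mathcal T$. Here $Y$ collects the cross terms outside $\mathcal T$ that involve a decoy port. Let $\mathcal D=\sum_uw_ux_u^2+\sum_ax_a^2$, summed over all tree nodes and ports. Below we find $0<c_1\le c_2$ with
$$c_1\mathcal D\le Z\le c_2\mathcal D.\tag{13}$$

Every decoy satisfies $x_a^2\le(\ell+1)\mathcal T$, and the absolute coefficients of $Y$ sum to at most $2\nu m^2$. So for $\Lambda=\nu^2m^4(\ell+1)/(\eta^2c_1)$,
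$$|Y|\le2\nu m^2\sqrt{(\ell+1)\mathcal T\mathcal D}\le\eta(c_1\mathcal D+\Lambda\mathcal T).$$
The form $\langle x,Px\rangle=(1-\eta)(c_1\mathcal D+\Lambda\mathcal T)$ defines an SDD M-matrix, and
$$P\preceq Q\preceq\frac{c_2/c_1+\eta}{1-\eta}\,P.\tag{14}$$

*Case $\gamma<2\cdot10^6$.* Take $D=0$ and $s=\eta^{-2}$. Then $|Z-\mathcal D|=2|x_{u^*}x_{a^*}|\le\eta\mathcal D$. So (13) holds with $c_1=1-\eta$ and $c_2=1+\eta$, and the factor in (14) is at most $1+6\eta\le\gamma$.

*Case $\gamma\ge2\cdot10^6$.* Let $\nu$ be the largest power of two that is at most $\gamma/10^6$, and let $s=1/(1600\nu)$. Put $r_u=x_u-x_{u0}-x_{u1}$ at internal nodes and $r_u=x_u$ at leaves. Let $\mathcal E=\sum_{u\ne u^*}w_ur_u^2$. Then $Z=Z_0+4sX$, where
$$Z_0=\mathcal E+sx_{u^*}^2+(x_{u^*}-x_{a^*})^2+\sum_{a\ne a^*}x_a^2,\qquad X=\sum_{u\text{ internal}}x_{u0}x_{u1}.$$

Let $y_u$ be the sum of $r$ over the subtree of $u$, omitting $u^*$. Then $x_u=y_u+x_{u^*}$ on the path from the root to $u^*$, and $x_u=y_u$ elsewhere. The reciprocal weights in a subtree of height $j$ sum to at most $2^j\sum_{i\ge0}(3/4)^i=4\cdot2^j$. By Cauchy–Schwarz,
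$$\sum_{u\text{ of height }j}y_u^2\le4\cdot2^j\mathcal E,\qquad\text{and so}\qquad\sum_uy_u^2\le8\nu\mathcal E.$$
The path has one sibling at each height $j<D$. Hence
$$|X|\le4\nu\mathcal E+2|x_{u^*}|\sqrt{\mathcal E}\sum_{j<D}2^{j/2}\le4\nu\mathcal E+5|x_{u^*}|\sqrt{\nu\mathcal E}.$$
It follows that $4s|X|\le(\frac1{100}+\frac14)(\mathcal E+sx_{u^*}^2)\le Z_0/2$.

Expanding the squares gives $Z_0\le6\mathcal D$. Conversely, all weights are at most $2$, and those on the path sum to at most $4$. Therefore
$$\mathcal D\le32\nu\mathcal E+10x_{u^*}^2+2(x_{u^*}-x_{a^*})^2+\sum_{a\ne a^*}x_a^2\le\frac{10}sZ_0.$$
So (13) holds with $c_1=s/20$ and $c_2=9$, and the factor in (14) is at most $10^6\nu\le\gamma$. In both cases $\nu\ge\gamma/(2\cdot10^6)$ and $D\le\log_2\gamma$.

*The minimizer.* Let $x^*=1$ on $u^*$, on $a^*$, and on the tail of $a^*$. At each proper ancestor $u$ of $u^*$, let $x_u^*$ exceed the value at its child on the path by $s/w_u$. Let $x^*=0$ elsewhere.

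Direct substitution shows that $Qx^*-b$ vanishes on the support. At the sibling of a path node $u$ it equals $-s+2sx_u^*>0$. At the other ports of $u^*$ it equals $-1+2>0$. It is zero everywhere else. Thus $x^*$ is optimal.

Choose $\ell=k-D-2\ge k/2$ and $m=\lfloor K/4\rfloor$. Then $|\mathcal S^*|=k$ and $\operatorname{vol}(\mathcal S^*)\le5k+2m\le K$.

Every vertex $i$ on the tail of a port $a$ satisfies $x_i^2\le2x_a^2+2\ell\mathcal T$, and $w_u\ge1/\nu$. Hence the eigenvalues of $P$, their reciprocals, and $\Delta=sx^*_{\rm root}/2$ are polynomially bounded as claimed. Take $\varepsilon=\min\{\lambda_{\min}(P)/10,\Delta/2\}$. Any $\varepsilon$-minimizer then has $\|x-x^*\|_\infty<1/2$, so it is correct for at most one secret. By symmetry, the input parameters do not depend on the secret.

*Counting.* Only the rows of the tail ends depend on the secret, and reading an end requires reading all $\ell$ rows of its tail. Run a deterministic algorithm with at most $\mathcal R$ reads, answering as if every port were a decoy. It inspects at most $\mathcal R/\ell$ ends. For every uninspected secret the true run is identical, so the algorithm succeeds for at most $\mathcal R/\ell+1$ of the $\nu m$ secrets.

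Averaging over the random bits, success probability $2/3$ requires $\mathcal R\ge\ell\nu m/3=\Omega(\gamma kK)$. ∎

**Proof of Theorem 10** Take a complete $m$-ary tree of depth $D$ with a secret root-to-leaf path $u_0,\dots,u_D$. With $\eta$ as above, set
$$\Lambda_1=2,\qquad\Lambda_{t+1}=\big(3\cdot2^tm^{t+1}\Lambda_t/\eta\big)^2.$$
Define
$$\langle x,P_0x\rangle=x_{u_0}^2+\sum_{t=1}^D\Lambda_t\sum_{u\text{ of depth }t-1}\Big(x_u^2+\sum_{c\text{ child of }u}(x_c^2-2x_ux_c)\Big)+\Lambda_{D+1}\sum_{\text{leaves }u\ne u_D}x_u^2.$$
Obtain $\langle x,Qx\rangle$ by adding $4\Lambda_tx_cx_{c'}$ for each unordered pair of siblings $c,c'$ of depth $t$. Let $b=e_{u_0}$.

Consider the form
$$\Pi(x)=x_{u_0}^2+\sum_{t=1}^D\Lambda_t(x_{u_{t-1}}-x_{u_t})^2+\sum_{t=1}^D(\Lambda_t+\Lambda_{t+1})\sum_{u\ne u_t\text{ of depth }t}x_u^2,$$
whose matrix is an SDD M-matrix. Since $\Lambda_t\ge2^t$, every coordinate satisfies $x_u^2\le2\Pi$. An off-path coordinate of depth $t$ satisfies $x_u^2\le\Pi/\Lambda_{t+1}$.

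The forms of $P_0$ and $Q$ differ from $\Pi$ only by cross terms. Those carrying the factor $\Lambda_t$ have absolute coefficients summing to at most $2m^{t+1}\Lambda_t$, and each contains an off-path coordinate of depth $t$. So both differences are at most
$$\sum_{t=1}^D2\sqrt2\,m^{t+1}\Lambda_t\Lambda_{t+1}^{-1/2}\,\Pi\le\eta\Pi$$
in absolute value. We have $\big(\frac{1+\eta}{1-\eta}\big)^2\le1+6\eta\le\gamma$. Hence statements 1 and 2 hold with $P=\frac{1-\eta}{1+\eta}P_0$ and with $P'$ the matrix of $(1-\eta)\Pi$. The recurrence gives $\Lambda_{D+1}=m^{O(2^D)}$, and the same bound follows for the condition number.

Let $x^*$ be the indicator of the secret path. The gradient $Qx^*-b$ equals $\Lambda_t>0$ at the siblings of $u_t$ and is zero elsewhere, so $x^*$ is optimal. Every row has at most $2m+1$ entries, which gives the volume bound. Take $\Delta=g(0)-g(x^*)=1/2$ and $\varepsilon=1/20$. For every feasible $x$,
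$$g(x)-g(x^*)\ge\tfrac{1-\eta}4\|x-x^*\|_\infty^2,$$
so an $\varepsilon$-minimizer has $\|x-x^*\|_\infty<1/2$ and determines the secret.

In $Q$ and $P$, only the rows of the leaves depend on the secret. The counting argument of the previous proof gives $\mathcal R+1\ge\frac23m^D$, and hence $\mathcal R\ge m^D/3$. ∎
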